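# The Exact Minimax Risk of Hazard Rate Estimation Under the Inverse Gaussian Kernel Smoothness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the integrated squared error of hazard rate estimators on a fixed interval $[0,T]$, for uncensored iid lifetimes. The density $f$ satisfies $\int_0^\infty (x^3f'')^2\le L$, the smoothness condition attached to the Inverse Gaussian (IG) kernel. The hazard rate is at most $Mx^{\alpha-1}$ on $(0,T]$, where $1/2<\alpha<3/2$. For $L$ above the infimum of its feasible values, we prove that the minimax risk over all estimators is asymptotic to a constant times $n^{-4(2\alpha-1)/(6\alpha+1)}$. For bounded hazard rates this is $n^{-4/7}$ rather than $n^{-4/5}$. The constant is given by a variational problem for a Poisson process, and a clipped IG estimator attains the rate. The unclipped estimator does not. If $f(0)>0$ and $f$ is not affine on $[0,T]$, its smallest error over all bandwidths below a small constant has exact order $n^{-2/5}$ in probability. We find the limit law of that error.

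**Keywords:** Inverse Gaussian kernel, hazard rate function, minimax lower bound, Poisson process, stable law.

## 1. Introduction

Early failures are often the main concern in reliability and survival studies, so a hazard rate estimator should be accurate near the origin. The kernel estimators that go back to Watson and Leadbetter (1964) are biased there.

Chen (2000) treated the corresponding problem for densities with gamma kernels, and Scaillet (2004) introduced the IG kernel. Salha (2012) used the IG kernel to estimate the hazard rate, assuming $\int_0^\infty(x^3f'')^2<\infty$. That paper gives asymptotic normality at a fixed point and an integrated error formula of order $n^{-4/5}$. The formula contains $\int_0^\infty x^{-3/2}f$, which is infinite whenever $f(0)>0$. Igarashi and Kakizawa (2014) noted that the IG density estimator vanishes at the origin, and reformulated it. It remains to ask what the IG hazard estimator, or any other estimator, can achieve under this smoothness condition.

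Several neighbouring problems have been solved. Efromovich (2016) found sharp minimax constants for hazard rates in unweighted Sobolev classes. Bertin and Klutchnikoff (2011) and Ouimet (2026) studied when beta and gamma kernels attain the minimax rate on Hölder classes. Breuil and Kaakaï (2025) obtained the rate $n^{-4/5}$ for hazard estimators based on a class of associated kernels. The closest work is Duval and Schmisser (2024). For bounded densities with the pointwise bound $|f''(x)|\le C|x|^{-3}$ near zero, their Theorem 3 gives the upper bound $n^{-2/3}$. Their lower bound concerns piecewise Hölder classes and determines only the order of the risk.

In this paper, we find the minimax risk under the integral condition, including its constant, for hazard rates bounded by a Weibull hazard of shape $\alpha\in(1/2,3/2)$. The risk comes from a shrinking neighbourhood of zero, where the least favourable densities oscillate on the scale of the gaps between observations. The constant is therefore expressed through a Poisson experiment. We also determine the best error of the unclipped IG estimator over small bandwidths, when $f(0)>0$ and $f$ is not affine on $[0,T]$.

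Our use of priors that satisfy the smoothness constraint on average follows Pinsker (1980) and Donoho and Johnstone (1998). The rescaling argument is in the spirit of Donoho and Low (1992).

## 2. Preliminaries

This section gives the conditions, the estimators and two lemmas. Let $X_1,\dots,X_n$ be iid with density $f$ on $[0,\infty)$, distribution function $F$, survivor function $S=1-F$ and hazard rate $r=f/S$. Fix $T,M>0$ and $\alpha\in(1/2,3/2)$, and put
$$\rho(x)=Mx^{\alpha-1},\qquad \gamma=\frac{2\alpha-1}{6\alpha+1},\qquad x_n=n^{-4/(6\alpha+1)} .$$
Unless another interval is indicated, $\|\cdot\|$ and $\|\cdot\|_1$ are the $L^2$ and $L^1$ norms on $[0,T]$. Note that $\|\rho\|<\infty$.

**Conditions**

1. $f$ is twice continuously differentiable on $[0,\infty)$, and $J(f)=\int_0^\infty(x^3f''(x))^2dx<\infty$.
2. $f\le\rho S$ on $(0,T]$, that is, $r\le\rho$ there.

Condition 1 is that of Salha (2012). With $\alpha=1$, Condition 2 says that the hazard rate is bounded by $M$. In general it gives $S(T)\ge s_0:=\exp(-MT^\alpha/\alpha)$.

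Let $\mathcal F$ be the class of densities satisfying both conditions, and let $L_0=\inf_{\mathcal F}J$. Fix $L>L_0$ and define
$$\mathcal F_L=\{f\in\mathcal F:J(f)\le L\},\qquad R_n=\inf_{\tilde r}\sup_{f\in\mathcal F_L}E\|\tilde r-r\|^2,$$
where the infimum is over all estimators. Constants $C$ may depend on $T,M,\alpha,L$.

**Definition of the estimators**

The IG kernel and the estimator of Salha (2012) are
$$K_h(x,u)=\frac1{\sqrt{2\pi hu^3}}\exp\Big(-\frac{(u-x)^2}{2hx^2u}\Big),\qquad \hat r_h=\frac{\hat f_h}{\hat S_h},$$
where
$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x,X_i),\qquad \hat F_h(x)=\int_0^x\hat f_h,\qquad \hat S_h=1-\hat F_h .$$
We set $\hat r_h=0$ where $\hat S_h=0$, and write $f_h=E\hat f_h$. The clipped estimator is
$$\check r_h=\min\{\max(\hat r_h,0),\rho\}.$$

We use three standard facts. First, if $\xi$ has density $K_h(x,\cdot)$, then $(\xi-x)^2/(hx^2\xi)$ has the $\chi^2_1$ law, and
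$$\begin{gathered}E\xi=x,\quad E(\xi-x)^2=hx^3,\quad E(\xi-x)^4=3h^2x^6+15h^3x^7,\\ E\xi^{-1}=x^{-1}+h,\quad E\xi^{-2}=x^{-2}+3hx^{-1}+3h^2;\end{gathered}\tag{1}$$
see Chhikara and Folks (1989).

Second, for $g\in C^2[0,1]$ and $\eta>0$, with norms on $[0,1]$,
$$\|g'\|\le\eta\|g''\|+C_\eta\|g\|,\qquad \sup|g|\le C(\|g\|_1+\|g''\|).\tag{2}$$

Third, the Binomial$(n,m)$ and Poisson$(nm)$ laws are within total variation distance $m$ (Barbour and Hall, 1984). Conditioning on the number of points gives:

**(P)** The observations falling in a set of probability $m$ are within total variation distance $m$ of a Poisson process on that set with intensity $nf$.

**Lemma 1.** Let $0<h\le2$.

(i) $\int_0^TK_h(x,u)\,dx\le C$ for all $u>0$. As $h\to0$, this integral and its part over $|x-u|\le\delta u$ both tend to 1, uniformly in $u\le T/2$, for each $\delta\in(0,1]$.

(ii) $K_h^2=(4\pi hu^3)^{-1/2}K_{h/2}$ and $K_h+|h\,\partial_hK_h|\le CK_{2h}$.

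(iii) If $f(u)\le Du^{\alpha-1}$ for all $u>0$, then for $x\le T$,
$$\int_0^\infty K_h(x,u)^2f(u)\,du\le CDh^{-1/2}x^{\alpha-5/2}.$$

(iv) Under Condition 1, $\|f_h-f\|^2\le Ch^2J(f)$, and $h^{-1}(f_h-f)\to\frac12x^3f''$ in $L^2[0,T]$ as $h\to0$.

**Proof.** (i) Let $\phi$ be the standard normal density. The substitution $x=u+\sqrt{hu^3}\,w$ gives
$$K_h(x,u)\,dx=\phi\Big(\frac{w}{1+\sqrt{hu}\,w}\Big)dw .$$
On $0<x\le2u$ the integrand is at most $\phi(w/2)$, and it tends to $\phi(w)$ as $hu\to0$. On $x>2u$ we have $K_h\le h(hu)^{-3/2}e^{-1/(8hu)}\le Ch$. These bounds and dominated convergence give (i).

(ii) The identity is immediate. With $q=(u-x)^2/(hx^2u)$, the inequality follows from $h\,\partial_hK_h=\frac12(q-1)K_h$ and $K_h=\sqrt2e^{-q/4}K_{2h}$.

(iii) By (ii), the integral is at most $Dh^{-1/2}E\xi^{\alpha-5/2}$, where $\xi$ has density $K_{h/2}(x,\cdot)$. By Jensen's inequality and (1), $E\xi^{\alpha-5/2}\le(E\xi^{-2})^{(5-2\alpha)/4}\le Cx^{\alpha-5/2}$.

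(iv) Let $\xi$ have density $K_h(x,\cdot)$. Put $G(x,v)=E(\xi-v)_+$ for $v\ge x$, and $G(x,v)=E(v-\xi)_+$ for $v<x$. Taylor's formula gives
$$E\psi(\xi)-\psi(x)=\int_0^\infty G(x,v)\psi''(v)\,dv$$
whenever $\psi''\ge0$ or the integral converges absolutely. Taking $\psi(v)=1/(2v)$ and using (1),
$$\int_0^\infty G(x,v)v^{-3}dv=h/2.\tag{3}$$

We next show that
$$\int_0^TG(x,v)\,dx\le Chv^3\qquad(v>0).\tag{4}$$
Put $\sigma^2=8hv^3$. For $x\le\min(2v,T)$, the second and fourth moments in (1) give $G\le\min\{\sigma,C\sigma^4|x-v|^{-3}\}$. The integral of this bound is at most $C\sigma^2$. For $x>2v$,
$$G\le vP(\xi\le v)\le vP\big(\chi_1^2\ge1/(4hv)\big)\le48h^2v^3 .$$
This proves (4).

Define $\mathcal T_hw(x)=h^{-1}\int_0^\infty G(x,v)v^{-3}w(v)\,dv$. The Cauchy–Schwarz inequality with (3) and (4) gives $\|\mathcal T_hw\|^2\le C\int_0^\infty w^2$. Since $f_h-f=h\mathcal T_h(v^3f'')$ almost everywhere, the first claim follows.

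For $w\in C_c^\infty(0,\infty)$, choose $\psi$ with $\psi''=v^{-3}w$. Then $\psi'''$ is bounded, so (1) gives $\mathcal T_hw=w/2+O(h^{1/2})$ uniformly on $[0,T]$. Such $w$ are dense in $L^2(0,\infty)$, which proves the second claim. ∎

The next lemma shows that an amount $L_0$ of the roughness $J$ must be spent away from the origin.

**Lemma 2.**

(i) $f(u)\le Cu^{\alpha-1}$ for all $u>0$ and $f\in\mathcal F_L$.

(ii) $\limsup_{\delta\to0}\sup_{f\in\mathcal F_L}\int_0^\delta(x^3f'')^2\le L-L_0$.

(iii) For every $\varepsilon>0$, some $f_0\in\mathcal F$ vanishes near zero and has $J(f_0)<L_0+\varepsilon$.

**Proof.** For $u\le T$, (i) follows from Condition 2. For $u>T$, apply (2) to $g(t)=f(u+ut)$. This gives $f(u)\le C(u^{-1}+u^{-3/2})\le Cu^{\alpha-1}$.

Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. For $f\in\mathcal F_L$ and small $\delta$, put $g(x)=\chi(x/\delta)f(x)$ and $f^\delta=g/\int g$. For $x\le T$,
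$$g(x)\le\rho(x)\chi(x/\delta)S(x)\le\rho(x)\int_x^\infty g .$$
Hence $f^\delta\in\mathcal F$. Also $\int g\ge1-\int_0^{2\delta}\rho\to1$. By the product rule and (2), rescaled to $[\delta,2\delta]$,
$$J(g)^{1/2}-\Big(\int_\delta^\infty(x^3f'')^2\Big)^{1/2}\le C\delta^2\|f'\|_{[\delta,2\delta]}+C\delta\|f\|_{[\delta,2\delta]}\le C\eta+C_\eta\delta^{\alpha+1/2}.$$
Since $\eta$ is arbitrary, it follows that, uniformly on $\mathcal F_L$ as $\delta\to0$,
$$L_0\le J(f^\delta)\le\int_\delta^\infty(x^3f'')^2+o(1).$$
This proves (ii). Taking $J(f)$ close to $L_0$ proves (iii). ∎

## 3. Main Results

Theorem 1 bounds the risk of the clipped estimator. Theorem 2 finds the minimax risk and shows that the order of this bound cannot be improved.

**Theorem 1.** For $f\in\mathcal F_L$, $0<h\le1$ and $0<z<T$,
$$E\int_z^T(\check r_h-r)^2\le C\big(h^2+n^{-1}h^{-1/2}z^{\alpha-3/2}\big).\tag{5}$$
In particular, $h=n^{-2\gamma}$ gives $\sup_{\mathcal F_L}E\|\check r_h-r\|^2=O(n^{-4\gamma})$.

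**Proof.** Where $\hat S_h\neq0$,
$$\hat r_h-r=\frac{\hat f_h-f+r(\hat F_h-F)}{\hat S_h}.\tag{6}$$
Use (6) when $|\hat F_h-F|\le s_0/2$, and use $|\check r_h-r|\le\rho$ otherwise. In both cases,
$$|\check r_h-r|\le\frac2{s_0}\big(|\hat f_h-f|+\rho|\hat F_h-F|\big).$$
By Lemma 1(i) and (iv), $E(\hat F_h(x)-F(x))^2\le C(n^{-1}+h^2)$ for $x\le T$. By Lemma 1(iii), (iv) and Lemma 2(i), $E\int_z^T(\hat f_h-f)^2$ is bounded by the right side of (5). This proves (5).

For the last claim, take $z=x_n$ and add $\int_0^{x_n}\rho^2=O(n^{-4\gamma})$. ∎

We now define the function that determines the minimax constant. Let $\mathcal G_\ell=\{g\in C^2[0,\ell]:0\le g\le1\}$, and suppose that a Poisson process on $[0,\ell]$ with intensity $g\in\mathcal G_\ell$ is observed. Here and in Lemma 3, norms are on $[0,\ell]$. For $\tau>0$, put
$$V_\ell(\tau)=\inf_{\hat g}\sup_{g\in\mathcal G_\ell}\big\{E_g\|\hat g-g\|^2-\tau\|g''\|^2\big\}.$$
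The choices $g=0$ and $\hat g=1/2$ show that $0\le V_\ell\le\ell/4$. Estimating separately on two subintervals shows that $V_{\ell+\ell'}\le V_\ell+V_{\ell'}$. By Fekete's lemma, we may define
$$\Phi(\tau)=\lim_{\ell\to\infty}\frac{V_\ell(\tau)}\ell=\inf_{\ell>0}\frac{V_\ell(\tau)}\ell .\tag{7}$$
The function $\Phi$ does not depend on $T,M,\alpha$ or $L$.

For a finitely supported prior $Q$ on $\mathcal G_\ell$, let $\mathcal B(Q)$ be its Bayes risk for the loss $\|\hat g-g\|^2$, and let $\mathcal J(Q)=\int\|g''\|^2dQ$. Call $Q$ a *block prior* if every function in its support vanishes near $0$ and near $\ell$.

**Lemma 3.**

(i) $\Phi$ is continuous on $(0,\infty)$, positive for small $\tau$, and satisfies $\Phi(\tau)\le\min\{\frac14,\frac2\pi\tau^{-1/4}\}$.

(ii) For all $\tau,\varepsilon>0$, there are $\ell$ and a block prior $Q$ on $\mathcal G_\ell$ such that
$$\mathcal B(Q)-\tau\mathcal J(Q)\ge\ell(\Phi(\tau)-\varepsilon).$$

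**Proof.** We first show that
$$V_\ell(\tau)=\sup_Q\{\mathcal B(Q)-\tau\mathcal J(Q)\},\tag{8}$$
where $Q$ ranges over the finitely supported priors. The theorem of Fan (1953) permits exchanging infimum and supremum when the payoff is convex and lower semicontinuous in the minimizing variable, which ranges over a compact convex set, and concave in the other variable.

Let $P_g$ be the law of the process. It suffices to consider $[0,1]$-valued estimators, and these form a convex, weakly compact subset of $L^2(P_1\otimes dt)$. Since $dP_g/dP_1\le e^\ell$, each risk is convex and norm continuous on this set, hence weakly lower semicontinuous. The payoff is affine in $Q$, so (8) holds.

(i) By (8), $V_\ell$ is convex in $\tau$. Thus $\Phi$ is convex and finite, hence continuous.

Estimate the projection of $g$ on the affine functions by its two empirical orthonormal coefficients. The integrated variance is at most 2. Two applications of the Poincaré–Wirtinger inequality bound the integrated squared bias by $(\ell/\pi)^4\|g''\|^2$. Hence $V_\ell(\tau)\le2$ for $\ell=\pi\tau^{1/4}$, and (7) gives the upper bound.

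For positivity, fix a nonzero $\psi\in\mathcal G_1$ vanishing near both ends, and let $Q_1$ be uniform on $\{0,\psi\}$. An empty observation has positive probability under both intensities, so $\mathcal B(Q_1)>0$. Independent copies on consecutive unit intervals give $\Phi(\tau)\ge\mathcal B(Q_1)-\tau\mathcal J(Q_1)$.

(ii) Let $\ell>2$. By (8), choose $Q_0$ with $\mathcal B(Q_0)-\tau\mathcal J(Q_0)\ge\ell\Phi(\tau)-1$. Then $\tau\mathcal J(Q_0)\le\ell/4+1$.

Take a smooth $\chi:[0,\ell]\to[0,1]$ that vanishes near both ends and equals 1 on $[1,\ell-1]$, with $\chi'$ and $\chi''$ bounded independently of $\ell$. Let $Q$ be the law of $\chi g$ under $Q_0$. Applying (2) on the two end intervals gives, for every $\eta>0$,
$$\mathcal J(Q)\le(1+\eta)\mathcal J(Q_0)+C_\eta .$$

A process with intensity $g$ can be thinned to one with intensity $\chi g$. Estimate $g$ on $[1,\ell-1]$ by the $Q$-Bayes rule applied to the thinned process, and by $1/2$ elsewhere. This shows that $\mathcal B(Q_0)\le\mathcal B(Q)+1/2$. Therefore
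$$\mathcal B(Q)-\tau\mathcal J(Q)\ge\ell\Phi(\tau)-\tfrac32-\eta(\ell/4+1)-\tau C_\eta .$$
Choose $\eta$ small and then $\ell$ large. ∎

**Theorem 2.** Let $1/2<\alpha<3/2$ and $L>L_0$. The integral
$$A_\alpha=\int_0^\infty y^{2\alpha-2}\,\Phi(y^{4\alpha+2})\,dy$$
is positive and finite, and
$$\lim_{n\to\infty}n^{4\gamma}R_n=M^{2-6\gamma}\Big(\frac{L-L_0}{\gamma}\Big)^{\gamma}\Big(\frac{A_\alpha}{1-\gamma}\Big)^{1-\gamma}.\tag{9}$$
In particular, for hazard rates bounded by $M$,
$$R_n\sim7\,(A_1/6)^{6/7}M^{8/7}(L-L_0)^{1/7}\,n^{-4/7}.$$

**Proof.** The claim about $A_\alpha$ follows from Lemma 3(i). Put $\Lambda=L-L_0$ and
$$H(\mu)=\int_0^\infty\rho(y)^2\,\Phi\big(\mu y^6\rho(y)^4\big)\,dy=M^2(\mu M^4)^{-\gamma/(1-\gamma)}A_\alpha .$$
By the weighted arithmetic–geometric mean inequality, the right side of (9) equals
$$R^*=\min_{\mu>0}\{\mu\Lambda+H(\mu)\}.$$

*Step 1: rescaling.* Put $\nu=nx_n^\alpha$. Then $\nu\to\infty$, $x_n^{2\alpha-1}=n^{-4\gamma}$ and $x_n^{2\alpha+1}=\nu^{-4}$. Write $f(x)=x_n^{\alpha-1}p(x/x_n)$, and relate $\tilde f$ to $\tilde p$ in the same way. For fixed $b$,
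$$n^{4\gamma}\int_0^{bx_n}(\tilde f-f)^2=\int_0^b(\tilde p-p)^2,\qquad\int_0^{bx_n}(x^3f'')^2=\nu^{-4}\int_0^by^6(p'')^2.\tag{10}$$
For $f\in\mathcal F$ and large $n$, we have $0\le p\le\rho$ on $(0,b]$ and $F(bx_n)=O(x_n^\alpha)$. Since $r-f=rF$,
$$n^{4\gamma}\int_0^{bx_n}(r-f)^2=O(x_n^{2\alpha}).\tag{11}$$
By (P), the points $X_i/x_n$ in $[0,b]$ are within total variation distance $O(x_n^\alpha)$ of a Poisson process with intensity $\nu p$. All these bounds are uniform on $\mathcal F$.

A *cell* of type $(c,\ell)$ is an interval $\Delta=[y_0,y_0+\ell/(\nu c)]$. On it, write $p(y)=c\,g(t)$ with $t=\nu c(y-y_0)$. In the variable $t$ the Poisson process has intensity $g$. If $\tilde p(y)=c\,\hat g(t)$, then
$$\int_\Delta(\tilde p-p)^2=\frac{c^2|\Delta|}\ell\int_0^\ell(\hat g-g)^2,\qquad\nu^{-4}\int_\Delta(p'')^2=\frac{c^6|\Delta|}\ell\int_0^\ell(g'')^2.\tag{12}$$

*Step 2: the upper bound.* Fix $\mu,\eta,\kappa>0$ and $0<a<b$. Partition $[a,b]$ into intervals $I_j$, and put $c_j=\max_{I_j}\rho$ and $\tau_j=\mu(\min I_j)^6c_j^4$. For a fine enough partition,
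$$\sum_j|I_j|c_j^2\Phi(\tau_j)<H(\mu)+\eta .$$
By (7), there are lengths $\ell_j$, numbers $v_j\ge0$ and $[0,1]$-valued estimators $\hat g_j$ such that $\sum_j|I_j|c_j^2v_j<H(\mu)+\eta$ and
$$E_g\int_0^{\ell_j}(\hat g_j-g)^2\le\ell_jv_j+\tau_j\int_0^{\ell_j}(g'')^2\qquad(g\in\mathcal G_{\ell_j}).$$

Fill $I_j$ with consecutive cells of type $(c_j,\ell_j)$, leaving a remainder of length $O(1/\nu)$. Let $\tilde p=c_j\hat g_j$ on each cell, and let $\tilde p=0$ elsewhere in $[0,b]$. In the Poisson model, (12) gives
$$E\int_0^b(\tilde p-p)^2\le\int_0^a\rho^2+H(\mu)+\eta+\mu\nu^{-4}\int_0^by^6(p'')^2+O(1/\nu).$$
The loss is uniformly bounded, so the same inequality holds for the sample up to $o(1)$. By (10) and Lemma 2(ii), the term containing $p''$ is at most $\mu\Lambda+o(1)$, uniformly on $\mathcal F_L$.

Estimate $r$ by $\tilde f$ on $[0,bx_n]$, and by $\check r_h$ with $h=\kappa n^{-2\gamma}$ on $(bx_n,T]$. By (5), (10) and (11),
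$$\limsup n^{4\gamma}R_n\le\mu\Lambda+H(\mu)+\eta+\int_0^a\rho^2+C\big(\kappa^2+\kappa^{-1/2}b^{\alpha-3/2}\big).$$
Let $b\to\infty$, then let $\kappa,a,\eta\to0$, and minimize over $\mu$. We obtain $\limsup n^{4\gamma}R_n\le R^*$.

*Step 3: a family of lower bounds.* A *pattern* consists of finitely many non-overlapping compact intervals $I_j\subset(0,\infty)$, heights $0<c_j<\min_{I_j}\rho$, and block priors $Q_j$ on $\mathcal G_{\ell_j}$. Put
$$\bar B=\sum_j\frac{c_j^2\mathcal B(Q_j)}{\ell_j}|I_j|,\qquad\bar J=\sum_j\frac{c_j^6\mathcal J(Q_j)}{\ell_j}\int_{I_j}y^6dy .$$
Let $R_*=\liminf n^{4\gamma}R_n$. We claim that
$$\bar J<\Lambda\quad\Longrightarrow\quad\bar B\le R_*.\tag{13}$$

Fill each $I_j$ with cells of type $(c_j,\ell_j)$. Independently on each cell, draw $g$ from $Q_j$ and set $p=c_jg$. Set $p=0$ elsewhere. Then $p$ is $C^2$ and is supported in a fixed interval $[0,b]$.

By Lemma 2(iii), choose $f_0\in\mathcal F$ vanishing near zero with $J(f_0)<L-\bar J$. Define
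$$f_p(x)=x_n^{\alpha-1}p(x/x_n)+(1-m_p)f_0(x),\qquad m_p=x_n^\alpha\int p=O(x_n^\alpha).$$
For large $n$, this is a density and $f_0$ vanishes on $[0,bx_n]$. On that interval the hazard rate of $f_p$ is at most $f_p/(1-m_p)\le\rho$. Beyond it, the hazard rate equals that of $f_0$. Thus $f_p\in\mathcal F$.

By (12), $\nu^{-4}\int y^6(p'')^2$ is a sum of $O(\nu)$ independent terms, each $O(1/\nu)$, and its mean tends to $\bar J$. It therefore tends to $\bar J$ in probability. By (10), $f_p\in\mathcal F_L$ with prior probability tending to 1.

Given any estimator $\tilde r$, let $\tilde p(y)$ be $x_n^{1-\alpha}\tilde r(x_ny)$ clipped to $[0,\max c_j]$. The loss $\int_0^b(\tilde p-p)^2$ is uniformly bounded, so the event $f_p\notin\mathcal F_L$ contributes $o(1)$ to its mean. Averaging over both the prior and the sample, (10) and (11) give
$$\Big(E\int_0^b(\tilde p-p)^2\Big)^{1/2}\le\Big(n^{4\gamma}\sup_{\mathcal F_L}E\|\tilde r-r\|^2\Big)^{1/2}+o(1).\tag{14}$$

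Given the observations in $[0,bx_n]$, the others are iid with density $f_0$, whatever $p$ is. So $\tilde p$ is a randomized estimator based on the observations in $[0,bx_n]$. Extend it by zero to configurations with more than $n$ points. By (P), replacing these observations by the Poisson process changes its risk by $o(1)$.

In the Poisson model the cells are independent, so their Bayes risks add. By (12), their sum tends to $\bar B$. Hence the left side of (14) is at least $\bar B^{1/2}-o(1)$. None of the error terms depends on $\tilde r$, and (13) follows.

*Step 4: optimizing the pattern.* For every $\mu>0$,
$$\sup_{\text{patterns}}(\bar B-\mu\bar J)\ge H(\mu).\tag{15}$$
To see this, partition an interval $[a,b]$ finely, take $c_j$ just below $\min_{I_j}\rho$, and apply Lemma 3(ii) with $\tau_j=\mu(\max I_j)^6c_j^4$. Then
$$\bar B-\mu\bar J\ge\sum_j|I_j|c_j^2(\Phi(\tau_j)-\varepsilon).$$
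By continuity of $\Phi$, the right side can be made arbitrarily close to $H(\mu)$, on taking $a,\varepsilon$ small and $b$ large.

For $\theta>0$, replacing $(I_j,c_j)$ by $(\theta I_j,\theta^{\alpha-1}c_j)$ gives another pattern. This multiplies $\bar B$ by $\theta^{2\alpha-1}$ and $\bar J$ by $\theta^{6\alpha+1}$. Take any finite $R>R_*$, which is possible by Step 2. Applying (13) whenever $\theta^{6\alpha+1}\bar J<\Lambda$ shows that every pattern satisfies
$$\bar B\le R(\bar J/\Lambda)^\gamma\le(1-\gamma)R+\gamma R\bar J/\Lambda .$$
With $\mu=\gamma R/\Lambda$, (15) now gives $H(\mu)\le(1-\gamma)R$. Thus $R^*\le\mu\Lambda+H(\mu)\le R$. Letting $R\downarrow R_*$ completes the proof. ∎

## 4. Bandwidth selection

For bounded hazard rates, Theorems 1 and 2 show that the clipped estimator with $h=n^{-2/7}$ has the minimax rate $n^{-4/7}$. We now show that choosing among small bandwidths cannot replace clipping, even if the choice uses both the data and the true density.

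Put $\mathrm{ISE}(h)=\|\hat r_h-r\|^2$ and $X_{(1)}=\min_iX_i$, and define
$$W(x)=\int_0^xu^3f''(u)\,du,\qquad\beta=\frac{x^3f''+rW}{2S}=\frac12\Big(\frac WS\Big)'.$$
The term $rW$ comes from the bias of $\hat S_h$. It is absent from the bias formula of Salha (2012).

**Theorem 3.** Suppose that Condition 1 holds, $\lambda=f(0)>0$, $S(T)>0$, and $f$ is not affine on $[0,T]$. There are $c>0$ and $h_0\in(0,1]$, depending on $f$ and $T$, with the following properties.

(i) With probability tending to 1, for all $h\in(0,h_0]$,
$$\mathrm{ISE}(h)\ge c\max\big\{(nX_{(1)})^{-3/2}(nh)^{-1/2},\ h^2\mathbf 1(h\ge n^{-1/5})\big\}.$$

(ii) We have $\|\beta\|>0$ and
$$n^{2/5}\inf_{0<h\le h_0}\mathrm{ISE}(h)\xrightarrow{d}\tfrac54\big(4\|\beta\|^2\big)^{1/5}Z^{4/5},$$
where $Z$ is the positive stable variable with $Ee^{-sZ}=\exp\{-\lambda\Gamma(\frac13)(4\pi)^{-1/3}s^{2/3}\}$.

**Proof.** Constants may now depend on $f$. Lemma 2(i), with $\alpha=1$ and suitable $M,L$, shows that $f$ is bounded. Since $W(0)=0$ and $W\not\equiv0$ on $[0,T]$, we have $\|\beta\|>0$.

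We first bound the fluctuations uniformly in $h$. For $z\ge0$, let $D_h^z$ be the function $n^{-1}\sum_iK_h(\cdot,X_i)\mathbf 1(X_i>z)$ minus its expectation. By Lemma 1(ii), both $D_h^z(x)$ and $h\,\partial_hD_h^z(x)$ have second moment at most
$$Cn^{-1}\int_z^\infty K_{2h}(x,u)^2f(u)\,du .$$
By Lemma 1(iii), their expected $L^1$ norms are at most $Cn^{-1/2}h^{-1/4}$. By Lemma 1(i) and (ii), their expected $L^2$ norms are at most $Cn^{-1/2}(hz)^{-1/4}$ when $z>0$. Writing $D_h^z=D_1^z-\int_h^1\partial_kD_k^z\,dk$, we obtain
$$E\sup_{h_1\le h\le1}\|D_h^0\|_1\le Cn^{-1/2}h_1^{-1/4},\qquad E\sup_{h_1\le h\le1}\|D_h^z\|\le Cn^{-1/2}(h_1z)^{-1/4}.\tag{16}$$

(i) Since $\hat f_h>0$ on $(0,T]$, a zero of $\hat S_h$ there is a simple pole of $\hat r_h$, and then $\mathrm{ISE}(h)=\infty$. So we may assume $0<\hat S_h\le1$ on $[0,T]$.

Put $u=X_{(1)}$ and $\sigma=\sqrt{hu^3}$. On $[u,u+\sigma]$,
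$$\hat r_h\ge\hat f_h\ge\phi(1)/(n\sigma).$$
Now $n\sigma\le nX_{(1)}^{3/2}\to0$ in probability, and $r$ is bounded on $[0,T]$. Hence, with probability tending to 1, $\mathrm{ISE}(h)\ge\phi(1)^2/(4n^2\sigma)$ for all $h\le1$. This is the first bound.

Next, $\hat S_h(x)=\exp(-\int_0^x\hat r_h)$ and $S(x)=\exp(-\int_0^xr)$, so
$$\sup_{[0,T]}|\hat F_h-F|\le\sqrt{T\,\mathrm{ISE}(h)} .$$
By Lemma 1(iv), there is $h_0$ such that $\sup_{[0,T]}|E\hat F_h-F|\ge\frac h4\sup_{[0,T]}|W|$ for $h\le h_0$. By (16), $\sup_{[0,T]}|\hat F_h-E\hat F_h|=O_P(n^{-9/20})$ uniformly in $h\in[n^{-1/5},1]$. The second bound follows.

(ii) Fix $\varepsilon\in(0,1)$ and $a>0$. Let $h=tn^{-1/5}$ with $t\in[\varepsilon,1/\varepsilon]$. The estimates below are uniform in $t$. Put
$$U_h=n^{-1}\sum_iK_h(\cdot,X_i)\mathbf 1(X_i\le a/n).$$
We have $0\le EU_h\le\sup f$ and $\|EU_h\|_1\le Ca/n$, so $\|EU_h\|^2\le Ca/n$.

By Lemma 1(iv) and (16), $n^{1/5}(\hat F_h-F)=tW/2+o_P(1)$ uniformly on $[0,T]$. In particular, $\hat S_h/S\to1$ uniformly in probability. Also
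$$\hat f_h-f=(f_h-f)+U_h-EU_h+D_h^{a/n}.$$
Substituting in (6), we obtain in $L^2[0,T]$
$$n^{1/5}\frac{\hat S_h}S(\hat r_h-r)=t\beta+\frac{n^{1/5}U_h}S+\frac{n^{1/5}D_h^{a/n}}S+o_P(1).\tag{17}$$
By (16), the supremum over $t$ of the norm of the third term has expectation at most $C(a\varepsilon)^{-1/4}$.

Let $z_1<z_2<\cdots$ be a Poisson process of rate $\lambda$ on $(0,\infty)$. By (P) and continuity of $f$, we may couple it with the sample so that its points in $[0,a]$ coincide with the points $nX_i$ in $[0,a]$ with probability tending to 1. On this event, $n^{1/5}U_h=\sum_{z_k\le a}\psi_k$, where $\psi_k=n^{-4/5}K_h(\cdot,z_k/n)$. By Lemma 1(ii),
$$\psi_k^2=(4\pi tz_k^3)^{-1/2}K_{h/2}(\cdot,z_k/n).$$

Condition on the $z_k$. By Lemma 1(i), $\|\psi_k\|^2\to(4\pi tz_k^3)^{-1/2}$, and the part of $\psi_k$ outside $|x-z_k/n|\le\delta z_k/n$ has norm $o(1)$. For small $\delta$, these finitely many intervals are disjoint. They shrink to the origin, where $S=1$. Thus all cross terms vanish in the limit, and
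$$\Big\|t\beta+\sum_{z_k\le a}\frac{\psi_k}S\Big\|^2\to t^2\|\beta\|^2+t^{-1/2}Z_a,\qquad Z_a=(4\pi)^{-1/2}\sum_{z_k\le a}z_k^{-3/2}.$$

As $a\to\infty$, $Z_a$ increases to a finite variable $Z$. The Laplace functional of the Poisson process gives the stated law of $Z$. By (17) and the approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2),
$$n^{2/5}\inf_{\varepsilon\le t\le1/\varepsilon}\mathrm{ISE}(tn^{-1/5})\xrightarrow{d}\min_{\varepsilon\le t\le1/\varepsilon}\big(t^2\|\beta\|^2+t^{-1/2}Z\big).$$
The same argument gives $n^{2/5}\mathrm{ISE}(n^{-1/5})=O_P(1)$.

For all remaining $h\le h_0$, part (i) gives, with probability tending to 1,
$$n^{2/5}\mathrm{ISE}(h)\ge c\min\{(nX_{(1)})^{-3/2}\varepsilon^{-1/2},\ \varepsilon^{-2}\}.$$
Since $nX_{(1)}=O_P(1)$, the upper limit of the probability that these bandwidths affect the infimum tends to zero with $\varepsilon$. Finally,
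$$\min_{t>0}\big(t^2\|\beta\|^2+t^{-1/2}Z\big)=\tfrac54(4\|\beta\|^2)^{1/5}Z^{4/5}.$$
This proves (ii). ∎

Every exponential distribution satisfies the assumptions of Theorem 3. Under those assumptions and the bandwidth condition $nh^{5/2}\to0$ of Salha (2012), part (i) gives $n^{3/10}\mathrm{ISE}(h)\to\infty$ in probability. For comparison, an ordinary kernel density estimator with no boundary correction attains integrated risk of order $n^{-1/2}$ for such a density (van Eeden, 1985).

## 5. Conclusion

For hazard rates below $Mx^{\alpha-1}$ on $(0,T]$, with $1/2<\alpha<3/2$ and $L>L_0$, no estimator achieves the rate $n^{-4/5}$ uniformly under the condition $J(f)\le L$. The exact asymptotic risk is given by (9). For bounded hazard rates its order is $n^{-4/7}$, and the clipped IG estimator attains this order. Under the assumptions of Theorem 3, the unclipped estimator reaches only $n^{-2/5}$, even with the best bandwidth in $(0,h_0]$.

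These results concern integrated error and do not conflict with asymptotic normality at a fixed $x>0$. Theorem 2 is a worst-case statement, so it does not exclude faster rates at an individual density. We have no closed form for $\Phi$, and the estimators approaching the constant in (9) use the parameters of the class. Whether the constant can be attained adaptively is left open.
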